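# Loss aversion and the welfare ranking of policies when utility is unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** A ranking of policies by their gains and losses can reverse when dollars are replaced by log points. This paper determines when a loss-averse ranking holds for every increasing utility of the outcome, which is the dominance problem for Kőszegi–Rabin preferences. For loss-averse value functions, the answer is a pair of inequalities on nested outcome intervals that can be checked in quadratic time. For the S-shaped value functions of prospect theory, it is a hierarchy of inequalities that count the income classes people cross. The hierarchy does not collapse, and deciding dominance is coNP-complete once one imposes diminishing sensitivity, concave utility, or both. We also give a randomization test that controls size in finite samples over the entire null hypothesis. Under bounded densities it detects violations of order $\log n/\sqrt n$. A special case is a closed-form finite-sample test of the loss aversion-sensitive dominance of Firpo, Galvao, Kobus, Parker and Rosa-Dias.

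> *… a gain of one thousand ducats is more significant to a pauper than to a rich man though both gain the same amount.*
>
> Daniel Bernoulli, Exposition of a New Theory on the Measurement of Risk

## 1 Introduction

Dominance methods are valued in welfare economics because their conclusions do not rest on a utility function that nobody has measured (Atkinson, 1970). Firpo, Galvao, Kobus, Parker and Rosa-Dias (2020), henceforth FGKPR, carry these methods over from final outcomes to gains and losses. Their *loss aversion-sensitive dominance* (LASD) holds when all loss-averse planners agree on a ranking. To apply it, however, one must first say how large each gain or loss is. Their application uses changes in log income. Any such choice is a cardinal utility function, which is what dominance was meant to avoid.

The choice matters for two reasons. First, it can decide the answer: one policy can dominate in dollars and the other in logs. For ordinal outcomes, such as health categories, there is no natural unit at all. Similar sensitivity has prompted a re-examination of other empirical methods (Bond and Lang, 2019; Roth and Sant'Anna, 2023; Chen and Roth, 2024).

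Second, in the standard model of reference dependence, gains and losses are felt in utility. A move from $z_0$ to $z$ is worth $v(u(z)-u(z_0))$, where $u$ is consumption utility and $v$ is a value function (Kőszegi and Rabin, 2006). A dominance criterion for this model must cover both unknown functions. Since one is inside the other, the usual argument by integration by parts does not remove them.

This paper makes three contributions. The first is to characterize dominance over both functions. Represent each gain or loss by the interval of outcomes that it crosses. We show that LASD holds for every $u$ exactly when these intervals can be matched by inclusion in two specified ways. When $v$ is also S-shaped, dominance reduces to agreement among planners who only count income classes climbed and dropped.

The closest earlier criteria measure changes in a given unit. They include LASD, the prospect dominance conditions of Levy and Wiener (1998) and Baucells and Heukamp (2006), and the mobility comparisons of Mitra and Ok (1998) and Bárcena-Martín and Cantó (2025). Bourguignon (2011) and Kobus, Kurek and Parker (2025) combine such changes with income levels. Our proofs use the semiorder representation of Scott and Suppes (1958), the coupling theorem of Strassen (1965), and the random shift of systematic sampling (Madow, 1949).

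The second contribution is to determine which criteria can be computed. For the value functions of FGKPR, checking all utilities takes quadratic time. One might expect two familiar restrictions, diminishing sensitivity and concave utility, to yield equally simple conditions that rank more policies. Each instead makes the problem coNP-complete. In particular, unless P = NP, no efficiently checkable condition characterizes the direct combination of Atkinson's criterion with LASD.

The third contribution concerns inference. The bootstrap tests of FGKPR are justified asymptotically, for continuous distributions, and use tuning sequences. For randomized experiments we give a test that is valid at every sample size and for every distribution in the null. The validity argument adapts the treatment of bounded nulls by Caughey, Dafoe, Li and Miratrix (2023). Our null does not bound individual effects, but the matching characterization supplies a substitute for that bound.

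Section 2 defines the dominance relations, and Section 3 gives the criteria. Section 4 covers inference, Section 5 gives a numerical illustration, and Section 6 concludes. Proofs are in the appendix.

## 2 Scale-free loss aversion-sensitive dominance

Let $Z_0$, $Z_A$ and $Z_B$ be a person's outcomes under the status quo and under policies $A$ and $B$. They take values in a compact interval $\mathcal Z$ and have distribution functions $G_0,G_A,G_B$. Write $P_k$ for the law of $(Z_0,Z_k)$.

**Definition 2.1 (Scales and social value).** A *scale* is a continuous, strictly increasing $u:\mathcal Z\to\mathbb R$. Let $\mathcal U$ be the set of scales and $\mathcal U_{cv}$ the set of concave scales. The social value of policy $k$ is
$$W_k(u,v)=\mathrm E\,v\big(u(Z_k)-u(Z_0)\big).$$

**Definition 2.2 (Classes of value functions).**

1. $\mathcal V_{LA}$ consists of the continuous nondecreasing $v:\mathbb R\to\mathbb R$ with $v(0)=0$ for which $v(t)+v(-t)$ is nonincreasing on $t\ge0$.
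2. $\mathcal V_{PT}$ consists of the $v\in\mathcal V_{LA}$ that are concave on $[0,\infty)$ and convex on $(-\infty,0]$.
3. $\mathcal V_R$ consists of the $v\in\mathcal V_{PT}$ for which some $\lambda\ge1$ satisfies $v(-t)=-\lambda v(t)$ for all $t\ge0$.

The first class is that of FGKPR, with kinks allowed. The second imposes the prospect theory assumptions of Kőszegi and Rabin (2006) as weak inequalities. The third, the *reflection* class, includes the specification estimated by Tversky and Kahneman (1992).

**Definition 2.3 (Dominance).** Policy $A$ *dominates $B$ for* $(\mathcal U',\mathcal V)$ if $W_A(u,v)\ge W_B(u,v)$ for all $u\in\mathcal U'$ and $v\in\mathcal V$. Dominance for $(\{u\},\mathcal V_{LA})$ is *LASD in the scale $u$*. Dominance for $(\mathcal U,\mathcal V_{LA})$ is *scale-free LASD*.

Adding consumption utility $\mathrm E\,u(Z_k)$ to $W_k$ does not change these relations, because each class contains the identity and is closed under positive multiples.

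**Example 2.4.** Two households have incomes 10 and 100. Policy $A$ takes 5 from the first, and policy $B$ takes 10 from the second. In dollars, $A$ strictly dominates $B$ in the LASD sense. In logs the losses are $\log2$ and $\log(10/9)$, so $B$ strictly dominates $A$.

A *move* is an interval $I=[x,y]\subseteq\mathcal Z$ with $x<y$. Let $\mathcal I$ be the set of moves, and write $u(I)=u(y)-u(x)$. The gains and losses of policy $k$ define two measures on $\mathcal I$:
$$\gamma_k(E)=P\{Z_0<Z_k,\ [Z_0,Z_k]\in E\},\qquad \ell_k(E)=P\{Z_k<Z_0,\ [Z_k,Z_0]\in E\}.$$
Set
$$m_1=\ell_A-\ell_B,\qquad m_2=(\ell_A+\gamma_B)-(\ell_B+\gamma_A).$$

**Proposition 2.5.** *Let $u\in\mathcal U$ and $v\in\mathcal V_{LA}$. For $t\ge0$ put $g(t)=v(t)$, $h(t)=-v(t)-v(-t)$ and $U_t=\{I:u(I)>t\}$. Then*
$$W_B-W_A=\int_0^\infty m_1(U_t)\,dh(t)+\int_0^\infty m_2(U_t)\,dg(t).\tag{1}$$
*LASD holds in the scale $u$ if and only if $m_1(U_t)\le0$ and $m_2(U_t)\le0$ for all $t\ge0$.*

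Up to the convention at atoms, this is Theorem 3.1 of FGKPR.

## 3 Testable criteria for scale-free dominance

### 3.1 The case of point-identified distributions

Suppose that $P_A$ and $P_B$ are identified, as when outcomes are recorded before and after a randomized intervention. A *staircase* is a set of the form
$$S=\{I\in\mathcal I: I\text{ contains at least one of }I_1,\dots,I_r\},$$
where $I_1,\dots,I_r$ are moves and $r\ge0$. It is an ordinal notion of a large move.

For finite measures on $\mathcal I$, write $\mu\sqsubseteq\nu$ if some measure on $\{(I,J):I\subseteq J\}$ has first marginal $\mu$ and second marginal at most $\nu$. In words, each move in $\mu$ can be assigned its own move in $\nu$ that contains it.

**Theorem 3.1.** *The following are equivalent.*

1. *$A$ dominates $B$ in the sense of scale-free LASD.*
2. *$m_1(S)\le0$ and $m_2(S)\le0$ for every staircase $S$.*
3. *$\ell_A\sqsubseteq\ell_B$ and $\ell_A+\gamma_B\sqsubseteq\ell_B+\gamma_A$.*
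4. *$\mathrm E\,\phi(Z_0,Z_A)\ge\mathrm E\,\phi(Z_0,Z_B)$ for every bounded measurable $\phi$ with $\phi(z,z)=0$ such that $\phi(x,y)$ and $-\phi(y,x)-\phi(x,y)$, as functions of the move $[x,y]$, are nonnegative and nondecreasing under inclusion.*

*Whether or not these conditions hold,*
$$\delta:=\max_{j=1,2}\ \sup_S m_j(S)=\sup\{W_B(u,v)-W_A(u,v):u\in\mathcal U,\ v\in\mathcal V_{LA},\ |v|\le1\}.\tag{2}$$

Condition 3 mentions no preferences. Every loss under $A$ must lie inside a loss under $B$. In addition, every move that counts against $A$ must lie inside a move that counts against $B$.

Condition 4 shows that the functional form $v(u(z)-u(z_0))$ does not affect the ranking. If all planners of that form agree, so does every planner for whom wider gains are better and wider exchanges of position are worse. Identity (2) gives the size of a violation a welfare meaning, and its proof constructs a utility and a value function responsible for it.

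Diminishing sensitivity leads to different conditions. Given cut-offs $c=(c_1\le\dots\le c_m)$, let $u_c(z)=\#\{i:c_i\le z\}$ be the income class of $z$. For $0\le a\le b$, let
$$v_{a,b}(t)=\max\{-b,\min\{t,a\}\}.$$
For integers $0\le p\le q$ with $q\ge1$, consider the condition
$$C(p,q):\qquad W_A(u_c,v_{p,q})\ge W_B(u_c,v_{p,q})\quad\text{for every finite list }c.$$
This planner counts up to $p$ classes climbed and up to $q$ classes dropped by each person.

**Theorem 3.2.**

1. *$A$ dominates $B$ for $(\mathcal U,\mathcal V_{PT})$ if and only if every $C(p,q)$ holds.*
2. *$A$ dominates $B$ for $(\mathcal U,\mathcal V_R)$ if and only if $C(0,1)$ and $C(1,1)$ hold.*
3. *If $C(p,q)$ holds for one $q$ and all $p\le q$, then $W_B(u,v)-W_A(u,v)\le|v(-\rho)|/q$ for all $u\in\mathcal U$ and $v\in\mathcal V_{PT}$, where $\rho=\max u-\min u$.*

Part 2 has a simple reading. However incomes are divided into classes, $A$ must send no more people down than $B$. Its share moving up minus its share moving down must also be at least that of $B$.

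### 3.2 Computing the criteria

Now suppose that outcomes take $N$ values. In complexity statements, outcomes and probabilities are rational numbers written in binary.

**Theorem 3.3.**

1. *Dominance for $(\mathcal U,\mathcal V_{LA})$ and for $(\mathcal U,\mathcal V_R)$ can be decided in $O(N^2)$ arithmetic operations. Each $C(p,q)$ can be decided in $N^{O(q)}$ operations, and only $q\le N$ is needed in Theorem 3.2(1).*
2. *Deciding dominance is coNP-complete for each of $(\mathcal U,\mathcal V_{PT})$, $(\mathcal U_{cv},\mathcal V_{PT})$ and $(\mathcal U_{cv},\mathcal V_{LA})$.*
3. *For every $q\ge2$, some finitely supported policies satisfy all $C(p',q')$ with $q'<q$ but violate $C(1,q)$.*

| | Increasing utility | Increasing concave utility |
|---|---|---|
| Loss aversion | $O(N^2)$ | coNP-complete |
| Loss aversion and diminishing sensitivity | coNP-complete | coNP-complete |

Scale-free LASD is the only tractable relation in this table, unless P = NP, and it implies the other three. For the lower-left entry, Theorem 3.2(3) gives a polynomial-time check at any fixed welfare tolerance.

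### 3.3 The case of partially-identified distributions

**Proposition 3.4.** *Suppose that only $G_0,G_A,G_B$ are known.*

1. *Some joint law with these marginals satisfies scale-free LASD if and only if $G_A$ first-order stochastically dominates $G_B$.*
2. *If $G_0$ is continuous and some $s$ has $G_A(s)>0$, $G_B(s)<1$ and $G_0(s)<1$, then some joint law with these marginals violates scale-free LASD.*

Thus overlapping marginals can refute scale-free LASD, but they cannot confirm it. Their only evidence is the classical comparison of levels.

## 4 Inferring scale-free dominance

We test the null hypothesis that $A$ dominates $B$ in the sense of scale-free LASD, that is, $\delta=0$.

**A1.** The observations $(D_i,Z_{0i},Z_i)$, $i=1,\dots,n$, are iid. The assignment $D_i$ equals $A$ or $B$ with probability $1/2$ each. Given $D_i=k$, the pair $(Z_{0i},Z_i)$ has law $P_k$.

Other known assignment probabilities reduce to A1 by randomly thinning the larger arm. Atoms and ties are allowed.

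### 4.1 Test statistics

Let $I_i$ be the interval between $Z_{0i}$ and $Z_i$. Give each person two signs.

| | Loss under $A$ | Loss under $B$ | Gain under $A$ | Gain under $B$ | No change |
|---|---|---|---|---|---|
| $\xi_{1i}$ | $+1$ | $-1$ | $0$ | $0$ | $0$ |
| $\xi_{2i}$ | $+1$ | $-1$ | $-1$ | $+1$ | $0$ |

Then $\mathrm E[\xi_{ji}\mathbf 1\{I_i\in S\}]=m_j(S)/2$. Define
$$V_j=\max_S\sum_{i=1}^n\xi_{ji}\mathbf 1\{I_i\in S\},$$
where the maximum is over staircases. It depends on outcomes only through their ranks. The algorithm of Theorem 3.3 computes it in $O(n^2)$ operations.

### 4.2 Resampling procedures for inference

1. Draw independent vectors $e^1,\dots,e^R$ uniformly from $\{-1,1\}^n$.
2. Compute $V_j(e^r)=\max_S\sum_i e_i^r|\xi_{ji}|\mathbf 1\{I_i\in S\}$.
3. Set $p_j=(1+\#\{r:V_j(e^r)\ge V_j\})/(R+1)$.
4. Reject if $\min\{p_1,p_2\}\le\alpha/2$.

**Theorem 4.1.** *Under A1 and the null hypothesis, the rejection probability is at most $\alpha$ for all $n$ and $R$.*

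The same argument covers the hypothesis studied by FGKPR, where no simulation is needed.

**Corollary 4.2.** *Fix a scale $u$, and let*
$$V_j^u=\max_{t\ge0}\sum_i\xi_{ji}\mathbf 1\{u(I_i)>t\}.$$
*Let $Y_j$ be a sum of $\sum_i|\xi_{ji}|$ independent fair signs. With the data held fixed, set*
$$p_j^u=P\{Y_j\ge V_j^u\}+P\{Y_j>V_j^u\}.$$
*Under A1 and LASD in the scale $u$, the event $\min_jp_j^u\le\alpha/2$ has probability at most $\alpha$.*

For power we use one further assumption. It allows a positive share of people to have no change.

**A2.** After some scale maps $\mathcal Z$ onto $[0,1]$, both measures $\gamma_k+\ell_k$ have densities bounded by $M\ge1$, with moves viewed as points of $[0,1]^2$.

**Theorem 4.3.** *Assume A1 and A2, with $n\ge2$, $R+1\ge4/\alpha$ and $\delta>0$. There is a constant $K_M$, depending only on $M$, such that*
$$P\{\text{reject}\}\ge1-\frac{K_M\log n}{\alpha\,\delta\sqrt n}.$$

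A single known pair $(u,v)$ can be tested at rate $n^{-1/2}$. Covering all pairs therefore costs at most a logarithmic factor. These tests do not estimate contact sets, so they can be conservative when most inequalities are slack.

## 5 Numerical illustration

Four households have incomes $(10,20,20,50)$. Consider these policies.

| Policy | Final incomes | Positions exchanged |
|---|---|---|
| 1 | $(20,10,20,50)$ | $[10,20]$ |
| 2 | $(10,20,50,20)$ | $[20,50]$ |
| 3 | $(50,20,20,10)$ | $[10,50]$ |
| 4 | $(20,10,50,20)$ | $[10,20]$ and $[20,50]$ |

All four have the same final distribution, so classical criteria are indifferent among them. An exchange across $I$ contributes $-h(u(I))/4$ to social value.

Policy 1 dominates policy 3 in every scale, because $[10,20]\subset[10,50]$. It also dominates policy 2 in both dollars and logs. That second ranking is not scale-free: the staircase generated by $[10,20]$ has $m_1=1/4$, and $u(z)=-1/z$ reverses the ranking.

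Policy 3 dominates policy 4 for $(\mathcal U,\mathcal V_R)$, since $h=(\lambda-1)v$ is then subadditive. It does not do so for $(\mathcal U,\mathcal V_{PT})$. With cut-offs 15 and 30 and $(p,q)=(1,2)$, their values are $-1/4$ and $0$.

## 6 Conclusion

Loss-averse welfare comparisons can be made without choosing a cardinal utility. The resulting criterion compares nested intervals, can be computed quickly, and has a finite-sample test. Adding diminishing sensitivity still gives a complete characterization, but checking it is intractable, as is checking dominance under concave utility. Two questions remain open: the complexity of dominance for $(\mathcal U_{cv},\mathcal V_R)$, and an analogous randomization test for the weaker hypotheses of Theorem 3.2.

# Appendix

## A Proof of results

### A.1 Results in Section 2

**Proof of Proposition 2.5.** A gain across $I$ is worth $g(u(I))$, and a loss is worth $-g(u(I))-h(u(I))$. Hence, for any nondecreasing $u$,
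$$W_B-W_A=\int h(u(I))\,dm_1+\int g(u(I))\,dm_2.\tag{3}$$
Fubini's theorem gives (1), which proves sufficiency. Every pair of continuous nondecreasing $g,h$ vanishing at zero comes from some $v\in\mathcal V_{LA}$, and $t\mapsto m_j(U_t)$ is right-continuous. Concentrating $dg$ or $dh$ just to the right of $t$ proves necessity. ∎

### A.2 Results in Section 3

A *step scale* is a nondecreasing function on $\mathcal Z$ with finitely many values.

**Lemma A.1.** *For every step scale $u$ there are $u_n\in\mathcal U$ with $W_k(u_n,v)\to W_k(u,v)$ for every continuous $v$.*

*Proof.* Interpolate $u$ linearly between its discontinuity points, the endpoints of $\mathcal Z$ and the multiples of $1/n$. Then add $z/n$. These scales converge to $u$ pointwise and boundedly, so dominated convergence applies. ∎

The next lemma is a version of the Scott–Suppes representation.

**Lemma A.2.** *For every staircase $S$ there is a step scale with $u(I)>1$ for $I\in S$ and $u(I)<1$ for $I\notin S$.*

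*Proof.* Split $\mathcal Z$ into ordered cells: the endpoints of the generating moves, and the intervals that remain. Membership of $[x,y]$ in $S$ depends only on the cells of $x$ and $y$. There is therefore a nondecreasing $\tau$, with $0\le\tau(j)<j$, such that moves from cell $i$ to cell $j\ge i$ belong to $S$ exactly when $i\le\tau(j)$.

Assign values to cells inductively, starting with $u_1=0$. Choose $u_j>u_{j-1}$ such that
$$u_j>u_{\tau(j)}+1\ \text{ if }\tau(j)\ge1,\qquad u_j<u_{\tau(j)+1}+1\ \text{ if }\tau(j)+1<j.$$
When the upper bound applies, it exceeds both lower bounds. Indeed, $u_{\tau(j)}<u_{\tau(j)+1}$. Also $u_{j-1}-u_{\tau(j)+1}<1$ by induction, because $\tau(j)+1>\tau(j-1)$. The choice gives $u_j-u_i>1$ for $i\le\tau(j)$ and $u_j-u_i<1$ for $\tau(j)<i\le j$. ∎

**Proof of Theorem 3.1.** Give $\mathcal I$ the maximum distance between endpoints. Call a set *increasing* if it contains every move that includes one of its members.

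If $U$ is open and increasing, each of its members contains a member with rational endpoints. So $U$ is the union of an increasing sequence of staircases, and
$$m_j(U)\le\delta.\tag{4}$$

*Identity (2), and $1\Rightarrow2$.* If $|v|\le1$, then $g+h\le1$. Since $\delta\ge0$, (1) and (4) give $W_B-W_A\le\delta$.

Conversely, fix $S$ and take $u$ from Lemma A.2. It has finitely many values. Hence there is a continuous nondecreasing $r:[0,\infty)\to[0,1]$ with $r(0)=0$ and $r(u(I))=\mathbf 1\{I\in S\}$. In (3), the choices $(g,h)=(0,r)$ and $(r,0)$ give $m_1(S)$ and $m_2(S)$. Lemma A.1 now proves (2). Condition 1 therefore implies $\delta=0$.

*$2\Rightarrow3$.* We use Strassen's theorem in this form (Kamae, Krengel and O'Brien, 1977, Theorem 1). Let $\mu,\nu$ be probability measures on a Polish space with a closed partial order. If $\mu(F)\le\nu(F)$ for all closed increasing $F$, then they have a coupling concentrated on $\{x\le y\}$.

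Let $(\mu,\nu)$ be either pair in condition 3. By (4), $\mu(U)\le\nu(U)$ for all open increasing $U$, including $U=\mathcal I$.

The open $\varepsilon$-neighbourhood of a closed increasing set $F$ is increasing. To see this, suppose that $I\subseteq I'$ and that $J\in F$ is within $\varepsilon$ of $I$. The convex hull of $J\cup I'$ then belongs to $F$ and is within $\varepsilon$ of $I'$. Letting $\varepsilon\downarrow0$ gives $\mu(F)\le\nu(F)$.

The case $\nu=0$ is trivial. Otherwise, adjoin an isolated least element to $\mathcal I$ and give it $\mu$-mass $\nu(\mathcal I)-\mu(\mathcal I)$. Normalize, apply Strassen's theorem, and discard the added element.

*$3\Rightarrow4\Rightarrow1$.* Put $\tilde g([x,y])=\phi(x,y)$ and $\tilde h([x,y])=-\phi(y,x)-\phi(x,y)$. As in (3), the value of $B$ minus that of $A$ is $\int\tilde h\,dm_1+\int\tilde g\,dm_2$. The two matchings make both integrals nonpositive. Finally, $\phi(z_0,z)=v(u(z)-u(z_0))$ is admissible in condition 4. ∎

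**Proof of Theorem 3.2.** Necessity in parts 1 and 2 follows from Lemma A.1. Indeed, $v_{p,q}\in\mathcal V_{PT}$ and $v_{1,1}\in\mathcal V_R$, while $v_{0,1}$ is a uniform limit of members of $\mathcal V_R$.

*Rounding.* Fix $u\in\mathcal U$ and let $\theta$ be uniform on $[0,1]$. Each function $u^\theta=\lfloor u+\theta\rfloor$ equals some $u_c$ plus a constant. If $t=u(z)-u(z_0)$, then $u^\theta(z)-u^\theta(z_0)$ takes values in $\{\lfloor t\rfloor,\lfloor t\rfloor+1\}$ and has mean $t$. Since $v_{p,q}$ is affine between consecutive integers,
$$W_k(u,v_{p,q})=\int_0^1W_k(u^\theta,v_{p,q})\,d\theta.$$
Rescaling $u$, we see that $C(p,q)$ implies
$$W_A(u,v_{pb/q,\,b})\ge W_B(u,v_{pb/q,\,b})\quad\text{for all }u\in\mathcal U,\ b\ge0.\tag{5}$$

*Mixing.* Let $v\in\mathcal V_{PT}$. On $[0,\rho]$, the functions $v(t)$ and $-v(-t)$ are integrals of their nonincreasing right derivatives $d^+$ and $d^-$. Loss aversion gives $0\le d^+\le d^-$. Let $a(s)$ and $b(s)$ be the lengths of the subsets of $(0,\rho)$ where $d^+>s$ and $d^->s$, respectively. Then $a(s)\le b(s)$, and
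$$v=\int_0^\infty v_{a(s),b(s)}\,ds\ \text{ on }[-\rho,\rho],\qquad\int_0^\infty b(s)\,ds=|v(-\rho)|.\tag{6}$$

For $b>0$ and $p=\lfloor aq/b\rfloor$, we have $0\le v_{a,b}-v_{pb/q,\,b}\le b/q$. Under the hypothesis of part 3, (5) therefore gives $W_B(u,v_{a,b})-W_A(u,v_{a,b})\le b/q$. Integrating with (6) proves part 3. Letting $q\to\infty$ proves part 1.

If $v\in\mathcal V_R$, then on $[-\rho,\rho]$,
$$v=\int_0^\infty\big[v_{a(s),a(s)}+(\lambda-1)v_{0,a(s)}\big]\,ds.$$
So (5) with $q=1$ proves part 2. ∎

**Notation for finite supports.** Number the outcome levels $1,\dots,N$ in increasing order, and write $u_i$ for their utilities. Put $\chi_r(i,j)=\min\{u_j-u_i,r\}$. At $(u,v_{a,b})$, the difference $W_A-W_B$ equals
$$\Psi(u,a,b)=\sum_{i<j}\big[w^+_{ij}\chi_a(i,j)+w^-_{ij}\chi_b(i,j)\big],\tag{7}$$
where $w^+=\gamma_A-\gamma_B$ and $w^-=\ell_B-\ell_A$. By (6) and continuity, dominance for $(\mathcal U,\mathcal V_{PT})$ means that $\Psi\ge0$ for all nondecreasing $u$ and all $0\le a\le b$.

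Any integer arrays $w^+,w^-$ arise, up to a common positive factor, from two policies with the same status quo. For each unit of weight, include one person who makes the relevant move under one policy and stays put under the other. The sign of the weight determines which policy moves that person.

For integer-valued nondecreasing $u$, list each *gap* $i\in\{1,\dots,N-1\}$ exactly $u_{i+1}-u_i$ times. Call the list $c_1\le\dots\le c_m$, and set $c_t=N$ for $t>m$. For integers $r\ge0$,
$$\chi_r(i,j)=\#\{t:i\le c_t<j\le c_{t+r}\}.\tag{8}$$
This holds because the right side counts the last $\min\{u_j-u_i,r\}$ entries lying in $[i,j)$.

**Lemma A.3.** *If $\Psi$ is negative somewhere, it is negative at an integer point with $0\le a\le b\le N$.*

*Proof.* Normalize $u_1=0$. The hyperplanes $u_j-u_i=a$ and $u_j-u_i=b$ divide the domain into pointed polyhedral cones on which $\Psi$ is linear. So $\Psi$ is negative on an extreme ray of one of them. On that ray $b>0$, and the tight constraints have a one-dimensional solution space.

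Join $i$ and $j$ by an edge for each tight constraint $u_j-u_i\in\{0,a,b\}$. This graph is connected. Otherwise, shifting $u$ on a component not containing level 1 would give a second independent solution.

A spanning tree expresses each $u_i$ as an integer combination of $a$ and $b$. Some further tight constraint must restrict $(a,b)$. It is $a=0$, or $a=b$, or an edge closing a cycle of length at most $N$. In every case it reads $sa=s'b$, with integers $(s,s')\ne(0,0)$ and $|s|\le N$. Since $b>0$, we have $s\ne0$. Scale the ray so that $b=|s|$. ∎

**Proof of Theorem 3.3.**

*Step 1: algorithms.* On the support, staircases correspond to nondecreasing maps $\tau$ with $0\le\tau(j)<j$. For weights $w_{ij}$ on moves, set $Q_1(0)=0$ and
$$Q_j(t)=\sum_{i\le t}w_{ij}+\max_{t'\le\min\{t,j-2\}}Q_{j-1}(t'),\qquad0\le t<j.$$
The largest weight of a staircase is $\max_tQ_N(t)$. Running sums and maxima compute it in $O(N^2)$ operations.

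Next, (8) gives
$$\Psi(u,p,q)=\sum_t\big[f^+(c_t,c_{t+p})+f^-(c_t,c_{t+q})\big],\qquad f^\pm(k,l)=\sum_{i\le k<j\le l}w^\pm_{ij}.$$
Minimizing over lists is a shortest-path problem whose nodes are nondecreasing $q$-tuples. A path starts anywhere and ends at $(N,\dots,N)$. The only cycles are loops of cost zero. This takes $N^{O(q)}$ operations, and $O(N^2)$ when $q=1$. Theorem 3.2 and Lemma A.3 complete part 1.

*Step 2: membership in coNP.* For $\mathcal V_{PT}$, a certificate of failure records which differences $u_j-u_i$ exceed $a$ and which exceed $b$. For $\mathcal V_{LA}$, it records the violating set $U_t$. In both cases, verification reduces to a system of strict and weak linear inequalities, including those for monotonicity and concavity.

*Step 3: hardness for $(\mathcal U,\mathcal V_{PT})$.* We reduce from CLIQUE (Karp, 1972), using the grid encoding associated with Marx (2007). Take a graph with at least one edge, and an integer $q\ge2$ no larger than its number of vertices.

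For $k=(r-1)q+s$ with $1\le r,s\le q$, define a block $H_k$ of ordered pairs of vertices. It consists of the equal pairs if $r=s$ and the adjacent pairs if $r\ne s$. Define compatibility as follows.

- Elements of $H_k$ and $H_{k+1}$ are compatible if their first coordinates agree or $q$ divides $k$.
- Elements of $H_k$ and $H_{k+q}$ are compatible if their second coordinates agree.

A compatible choice of one element per block has the form $(x_r,x_s)$, with $x_1,\dots,x_q$ pairwise adjacent. So such a choice exists exactly when the graph has a $q$-clique.

Identify the disjoint union of $H_1,\dots,H_{q^2}$, in that order, with the gaps $1,\dots,N-1$. Given a list, an *$r$-step* is a pair $(c_t,c_{t+r})$ with distinct entries. By (8), the number of $r$-steps from $i$ to $j>i$ is
$$\chi_r(i,j)-\chi_r(i+1,j)-\chi_r(i,j+1)+\chi_r(i+1,j+1),\tag{9}$$
where $\chi_r(\cdot,N+1)=0$.

An $a$-step is *legal* if it goes from $H_k$ to a compatible element of $H_{k+1}$, or from $H_{q^2}$ to $N$. A $b$-step is *legal* if it goes from $H_k$ to a compatible element of $H_{k+q}$, or to $N$ when $k>q^2-q$. Let $\mu_k$ be the number of list entries in $H_k$. Define
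$$\Pi=\#\{\text{illegal }a\text{-steps}\}+\#\{\text{illegal }b\text{-steps}\}+\sum_k\big(\min\{\mu_k,b\}-\min\{\mu_k,a\}\big),$$
$$\Psi=(N+1)\Pi-\min\{\mu_1,a\}.$$
By (9), this has the form (7) with polynomially bounded integer weights. It therefore defines two policies.

If there is a clique, list the corresponding elements once each and take $(a,b)=(1,q)$. Then $\Pi=0$ and $\Psi=-1$, so dominance fails.

Conversely, suppose that dominance fails. By Lemma A.3, $\Psi<0$ at an integer point with $b\le N$. At any such point $\Pi$ is a nonnegative integer, so $\Pi=0$, $a\ge1$ and $\mu_1\ge1$.

If $a=b$, the step from the last entry in $H_1$ would have to end in both $H_2$ and $H_{q+1}$. Hence $a<b$. The last sum in $\Pi$ then forces $\mu_k\le a$ for every $k$. So every entry starts both an $a$-step and a $b$-step, and all these steps are legal. In particular, every block is occupied.

Let $t_k$ be the last list position in $H_k$. Legality gives
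$$t_k+a\le t_{k+1}=t_k+\mu_{k+1}\le t_k+a,$$
so $t_{k+1}=t_k+a$. Position $t_1+b$ lies in $H_{q+1}$. Position $t_1+1$ lies in $H_2$, so position $t_1+1+b$ lies in $H_{q+2}$. Thus $t_1+b=t_{q+1}$, that is,
$$b=qa.\tag{10}$$
The entries $c_{t_1},\dots,c_{t_{q^2}}$ now form a compatible choice, and the graph has a clique.

For part 3, use the complete graph on $q$ vertices. Then $C(1,q)$ fails. By (10), no $C(p',q')$ with $q'<q$ fails.

*Step 4: hardness for $(\mathcal U_{cv},\mathcal V_{PT})$.* Keep the weights of Step 3, and let $L$ be the sum of their absolute values. Put $\eta=1/(2NL)$, and place level $i$ at the outcome $(1+1/\eta)^i$. If there is no clique, dominance holds for all scales.

If there is a clique, the violating $u$ has increments in $\{0,1\}$. Add $\eta$ to each increment. This changes $\Psi$ by at most $NL\eta=1/2$, so $\Psi$ remains negative. Each increment is now at most $1+1/\eta$ times the previous one, and gap lengths grow by exactly that factor. The linear interpolant is therefore a concave scale.

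*Step 5: hardness for $(\mathcal U_{cv},\mathcal V_{LA})$.* We reduce from SUBSET SUM (Karp, 1972). The input consists of positive integers $s_1,\dots,s_m$ and a target $T$, with each $s_k\le T$. Set
$$T'=T+1,\qquad\varepsilon=\frac1{6T'^2},\qquad\zeta=\frac{\varepsilon}{2(m+2)}.$$
Let $y_{-1}=1/2$, $y_0=3/2-\zeta$, and $y_k=2^k(3/2-\varepsilon T')$ for $1\le k\le m+1$. Define the moves
$$X_k=[2^k,2^{k+1}],\qquad Y_k=[y_{k-1},y_k]\qquad(0\le k\le m+1),$$
$$J_k=[2^k,\,2^{k+1}(1-\varepsilon s_k)]\quad(1\le k\le m),\qquad H=[1/2,\,2^{m+2}].$$

Let $L=\sum_ks_k$. Choose policies with no gains, for which $\ell_A-\ell_B$ is a positive multiple of these weights:

- $s_k$ on $J_k$;
- $L$ on each $X_k$;
- $-L$ on each $Y_k$;
- $-(L(m+2)+T-1)$ on $H$.

Here $m_1=m_2$. By Proposition 2.5 and rescaling, dominance fails exactly when some concave scale gives positive total weight to $\{I:u(I)\ge1\}$.

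If $u(H)<1$, that total is zero. Otherwise, put $K=\{k:u(J_k)\ge1\}$. The total is $\sum_{k\in K}s_k-(T-1)$, minus $L$ times the number of failures among
$$u(X_k)\ge1,\qquad u(Y_k)<1\qquad(0\le k\le m+1).\tag{11}$$
It is positive exactly when (11) holds and $\sum_{k\in K}s_k\ge T$.

Suppose that this happens. Concavity and $u(X_k)\ge1$ give
$$u([1/2,1])\ge\tfrac12,\qquad u([2^{m+1},y_{m+1}])\ge\tfrac12-\varepsilon T'.$$
For $k\in K$ they also give $u(X_k)\ge u(J_k)+\varepsilon s_ku(X_{k+1})\ge1+\varepsilon s_k$. Therefore
$$m+2>\sum_{k=0}^{m+1}u(Y_k)=u([1/2,y_{m+1}])\ge m+2+\varepsilon\Big(\sum_{k\in K}s_k-T'\Big).$$
Thus $\sum_{k\in K}s_k<T+1$, and the sum equals $T$.

Conversely, suppose that some subset has sum $T$. Let $\sigma_k=s_k$ on that subset and $\sigma_k=0$ otherwise, including at $k=m+1$. Put $\Sigma_k=\sum_{j<k}\sigma_j$ and $\kappa=1+1/(2T')$. Set $u(z)=z-1$ on $[1/2,2]$. For $1\le k\le m+1$, interpolate linearly between the following values.

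| $z$ | $2^k$ | $y_k$ | $2^{k+1}(1-\varepsilon\sigma_k)$ | $2^{k+1}$ |
|---|---|---|---|---|
| $u(z)$ | $k+\kappa\varepsilon\Sigma_k$ | $k+\frac12-(k+1)\zeta$ | $k+1+\kappa\varepsilon\Sigma_k$ | $k+1+\kappa\varepsilon\Sigma_{k+1}$ |

Then $u(X_k)\ge1$ and $u(Y_k)=1-\zeta$, while $u(J_k)=1$ on the chosen subset. It remains to show that $u$ is a concave scale.

Put $r_k=(k+1)\zeta+\kappa\varepsilon\Sigma_k$. Then
$$r_k+\varepsilon\sigma_k\le\varepsilon/2+\kappa\varepsilon T\le\varepsilon T'\le1/12.$$
The successive slopes on $X_k$ are $2^{-k}$ times
$$\lambda_k=\frac{1/2-r_k}{1/2-\varepsilon T'},\qquad\lambda_k'=\frac{1/2+r_k}{1/2+\varepsilon T'-2\varepsilon\sigma_k},\qquad\frac\kappa2.$$
The last piece is absent if $\sigma_k=0$. Cross-multiplying, $\lambda_k\ge\lambda'_k$ is equivalent to
$$\varepsilon T'-\varepsilon\sigma_k-r_k+2r_k\varepsilon\sigma_k\ge0,$$
which holds by the preceding bound. Also $\lambda'_k\ge6/7>\kappa/2$ and $\lambda_k\le(1-2\varepsilon T')^{-1}\le\kappa\le5/4$. Hence $1\ge\lambda_1/2$ and
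$$\lambda_k\ge\lambda_k'\ge\kappa/2\ge\lambda_{k+1}/2.$$
All slopes are therefore positive and nonincreasing, so dominance fails. ∎

**Proof of Proposition 3.4.** With $v(t)=t$, scale-free LASD gives $\mathrm E\,u(Z_A)\ge\mathrm E\,u(Z_B)$ for all scales, which is first-order dominance. Conversely, first-order dominance permits a coupling with $Z_A\ge Z_B$.

For part 2, choose $t>s$ with $0<1-G_0(t)\le\min\{G_A(s),1-G_B(s)\}$. Couple the outcomes so that $Z_A\le s<Z_B$ whenever $Z_0\ge t$. The staircase generated by $[s,t]$ then has $\ell_A(S)>0=\ell_B(S)$. ∎

### A.3 Results in Section 4

**Proof of Theorem 4.1.** Fix $j$ and suppress it. Let $\mu^\pm(E)=P\{\xi_i=\pm1,\ I_i\in E\}$, and write $|\mu^\pm|$ for the total masses. Theorem 3.1 gives $\mu^+\sqsubseteq\mu^-$. Let $\pi$ be a matching measure and $\pi_2$ its second marginal.

Generate each person independently as one of three types.

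- With probability $2|\mu^+|$, the person is *paired*. Draw $(I_i^+,I_i^-)$ from the normalized $\pi$.
- With probability $|\mu^-|-|\mu^+|$, the person is *unpaired*. Draw $I_i^+=I_i^-$ from the normalized $\mu^--\pi_2$.
- Otherwise the person is *inactive*. Both intervals are empty and belong to no staircase.

Draw independent fair signs $e_i^0$, and set $I_i=I_i^{e_i^0}$. Set $\xi_i$ equal to $e_i^0$, $-1$ and $0$ for the three types, respectively. This reproduces $\mu^+$ and $\mu^-$, and hence the law of the $p$-value.

Define
$$\tilde V(e)=\max_S\sum_ie_i\mathbf 1\{I_i^{e_i}\in S\}.$$
Since $\xi_i\le e_i^0$ for active persons, $V\le\tilde V(e^0)$. Since $I_i^+\subseteq I_i\subseteq I_i^-$, a term-by-term comparison gives $V(e)\ge\tilde V(e)$ for every $e$. Therefore
$$p\ge\frac{\#\{0\le r\le R:\tilde V(e^r)\ge\tilde V(e^0)\}}{R+1}.$$
Given the latent intervals, $\tilde V(e^0),\dots,\tilde V(e^R)$ are iid. The right side is thus at most $\alpha/2$ with probability at most $\alpha/2$. A union bound over $j$ completes the proof. ∎

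**Proof of Corollary 4.2.** Replace each move by its length $u(I)$. By Proposition 2.5, the length distributions satisfy $\mu^+(t,\infty)\le\mu^-(t,\infty)$ for all $t\ge0$. Matching upper quantiles gives the required $\pi$.

The preceding construction shows that
$$P_e\{V(e)\ge V\}\ge P_e\{\tilde V(e)\ge\tilde V(e^0)\},$$
and the right side is a valid $p$-value. Order the active persons by decreasing length. Then $V(e)$ is at most the running maximum of a simple random walk with $\sum_i|\xi_{ji}|$ steps. The reflection principle gives $P_e\{V(e)\ge V\}\le p_j^u$. So each $p_j^u$ is valid, and the union bound applies. ∎

**Proof of Theorem 4.3.** We first show that
$$\mathrm E\,V_j(e)\le K'_M\sqrt n\log n.\tag{12}$$
The argument is the usual chaining for monotone subsets of the square, studied by Dudley (1982). We use van der Vaart (1998, Lemma 19.33): if $\mathcal F$ is finite, with $|f|\le1$ and $\mathrm Ef^2\le\sigma^2$ for all $f\in\mathcal F$, then iid observations $O_i$ satisfy
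$$\mathrm E\max_{f\in\mathcal F}\Big|\sum_{i=1}^n\big(f(O_i)-\mathrm Ef\big)\Big|\le K\Big(\sqrt{n\sigma^2\log(1+|\mathcal F|)}+\log(1+|\mathcal F|)\Big)\tag{13}$$
for a universal constant $K$.

Work on $[0,1]^2$, divided into dyadic squares of side $2^{-l}$. Let $S_l$ be the union of the squares contained in $S$. Let $\partial_lS$ be the union of the other squares that meet $S$. Note that $S_0=\varnothing$.

If a square meets $S$, the square one step left and one step up lies in $S$. So $\partial_lS$ has at most one square on each such diagonal, and its area is at most $2^{1-l}$.

Both $S_l$ and $S_l\cup\partial_lS$ are bounded by monotone lattice paths, so each has at most $4^{2^l}$ possible values. Also $S_{l+1}$ determines $S_l$. Hence $\partial_lS$ and $S_{l+1}\setminus S_l\subseteq\partial_lS$ each have at most $16^{2^l}$ possible values.

Choose $L$ with $\sqrt n\le2^L<2\sqrt n$. Decompose $S$ into the sets $S_{l+1}\setminus S_l$ for $l<L$, and a remainder inside $\partial_LS$. By (13), level $l$ contributes $O(\sqrt{Mn}+2^l)$ to $\mathrm E\,V_j(e)$. The remainder contributes at most the expected largest number of observed moves in a set $\partial_LS$. By (13), this is at most $2Mn2^{-L}+O(\sqrt{Mn}+2^L)$. Summing proves (12).

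Now choose $j$ and $S$ with $m_j(S)\ge\delta/2$, and put $x=n\delta/8$. The sum $\sum_i\xi_{ji}\mathbf 1\{I_i\in S\}$ has mean at least $2x$ and variance at most $n$. Thus $P\{V_j<x\}\le\sqrt n/x$.

Since $V_j(e)\ge0$, two applications of Markov's inequality give
$$P\Big\{\#\{r:V_j(e^r)\ge x\}>\frac{\alpha(R+1)}4\Big\}\le\frac{4\,\mathrm E\,V_j(e)}{\alpha x}.$$
Outside these two events, $p_j\le1/(R+1)+\alpha/4\le\alpha/2$. The result follows from (12). ∎
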